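# Critical Point Approximation Without Conjugate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Fernández-Cara and Moreno for a coercive functional $f-g\circ B$ that is bounded from below, where $f$ and $g$ are convex and lower semicontinuous and $B$ is compact. A single inequality between affine minorants of $g$ yields both the bounds on the iterates and the criticality of their weak limit points, and no conjugate function is used. Criticality requires $g$ to be real-valued or, more generally, the multipliers to be bounded along the subsequence considered. This condition is tacit in the original proof, and an example shows that the theorem is false without it.

**1. Introduction.** The aim of this note is to simplify the convergence analysis of the exact regularization method of E. Fernández-Cara and C. Moreno [4]. The method concerns a functional

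$$
J(v)=f(v)-g(Bv), \tag{1.1}
$$

with $f$ and $g$ proper, convex and lower semicontinuous (lsc), and $B$ linear. A point $u$ is called *critical* if, for some $p$,

$$
B^*p\in\partial f(u),\qquad p\in\partial g(Bu). \tag{1.2}
$$

Let us first recall the most direct way of approximating such a point. One replaces $g$ by an affine function supporting it at $Bu_k$ and minimizes the resulting convex functional. This is the DC algorithm (see Pham Dinh Tao and Le Thi Hoai An [8]), and its analysis starts from the fact that $J(u_k)$ decreases. Variants with a proximal step on $f$ are studied in [6], [9].

In [4], it is $\partial g$ that is regularized:

$$
B^*p_k\in\partial f(u_{k+1}),\qquad p_{k+1}=g'_\lambda(Bu_{k+1}+\lambda p_k), \tag{1.3}
$$

where $g'_\lambda$ is the Yosida approximation of $\partial g$. Theorem 2.7 of [4] asserts that, if $B$ is compact and $J$ is coercive and bounded from below, then $\{u_k\}$ has weak limit points and these are critical.

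The proof in [4] passes to the dual functional $g^*-f^*\circ B^*$ of J. F. Toland [10]. It rewrites both halves of (1.3) in terms of conjugates, proves descent for the dual functional and transfers the bounds to $J$. It then recovers (1.2) from two Fenchel equalities, using the semicontinuity of $f$, $g$, $f^*$ and $g^*$. The closest later analysis known to us is that of S. Banert and R. I. Boţ [1], who treat a doubly proximal scheme in finite dimension by means of

$$
\Phi(v,q)=f(v)+g^*(q)-(q,Bv).
$$

We show that the passage to the dual is unnecessary. Each $p_k$ is the slope of an affine minorant of $g$, and one step of (1.3) raises this minorant by at least $\lambda|p_{k+1}-p_k|^2$ at the point $Bu_{k+1}$. This gives one inequality, (2.8) below, which contains a free test point $v$. The choice $v=u_k$ bounds the iterates, and the limit for fixed $v$ gives $B^*p\in\partial f(u)$. The argument needs no comparison between primal and dual values and no second limit for the shifted multipliers. It also applies unchanged to $\lambda=0$.

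Several ingredients are borrowed. Affine minorants are the basis of [8]. Our quantity $e_k$ coincides with $\Phi(u_k,p_k)$, which already occurs in [4, (2.14)], and its decrease corresponds to [1, (16)–(17)]. For the DC algorithm, M. El Halabi, G. Orfanides and T. Hoheisel [3, Theorem 3.1] read a small decrease as an approximate subgradient inequality, as we do in (2.9). What is offered here is a direct route from (1.3) to the conclusion.

The statement in [4] needs one correction. It allows $g$ to take the value $+\infty$, but its proof infers that the $p_k$ are bounded along a subsequence because they are subgradients at points that converge strongly. This inference is valid when $g$ is finite and continuous at the limit, hence whenever $g$ is real-valued. In general it fails, and so does the theorem. We prove the theorem in every case in which the asserted bound holds. Conditions of this kind are explicit in [1, Proposition 4] and [5, (H1)].

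Section 2 contains the theorem and its proof. Section 3 gives the counterexample to the unrestricted statement, and Section 4 returns to the elliptic problem treated in [4, Section 3].

**2. The Iteration and Its Convergence.** Let $V$ be a real reflexive Banach space, $H$ a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$, and $B:V\to H$ a bounded linear operator. Let $f:V\to(-\infty,\infty]$ and $g:H\to(-\infty,\infty]$ be proper, convex and lsc. We define $J$ by (1.1), with $J(v)=+\infty$ wherever $f(v)=+\infty$.

Besides weak compactness, we use two textbook facts (see [2, Chapter I]). An lsc convex function on a Banach space is weakly lsc. If it is also real-valued, it is continuous.

By definition, $g'_\lambda=\lambda^{-1}\big(\mathrm{Id}-(\mathrm{Id}+\lambda\partial g)^{-1}\big)$. Thus $p=g'_\lambda(w)$ means that $p\in\partial g(w-\lambda p)$, and (1.3) takes the following form, which also makes sense for $\lambda=0$.

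ALGORITHM 1 ($\lambda\ge0$ is fixed).

(a) Start from any $p_0\in H$.

(b) For $k\ge0$, find $u_{k+1}\in V$ and then $p_{k+1}\in H$ such that

$$
B^*p_k\in\partial f(u_{k+1}), \tag{2.1}
$$

$$
p_{k+1}\in\partial g(z_{k+1}),\quad\text{where } z_{k+1}=Bu_{k+1}-\lambda(p_{k+1}-p_k). \tag{2.2}
$$

For $\lambda>0$, (2.2) has exactly one solution. Hypothesis (2.6) of [4] says that the range of $\partial f$ contains that of $B^*$, and it serves only to make (2.1) solvable. The following result applies to any infinite sequence satisfying (2.1)–(2.2).

THEOREM 2.3. *Suppose that*

$$
\inf_V J>-\infty, \tag{2.4}
$$

$$
J(v)\to\infty\quad\text{as } |v|_V\to\infty, \tag{2.5}
$$

$$
B \text{ is compact.} \tag{2.6}
$$

*Then every sequence $\{u_k\}$ produced by Algorithm 1 is bounded, and so has weakly convergent subsequences. If $g$ is real-valued, the limit of each of them is critical. For general $g$, the weak limit $u$ of a subsequence $\{u_\mu\}$ is critical whenever $g$ is finite and continuous at $Bu$ or, more generally, $\{p_\mu\}$ is bounded.*

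*Proof.* For $k\ge1$, (2.2) provides the affine minorant

$$
\ell_k(y):=g(z_k)+(p_k,y-z_k)\le g(y)\qquad\forall y\in H. \tag{2.7}
$$

Put $e_k=f(u_k)-\ell_k(Bu_k)$. This is a real number, and $e_k\ge J(u_k)$.

The affine function $\ell_{k+1}-\ell_k$ is nonnegative at $z_{k+1}$, because $\ell_{k+1}$ equals $g$ there. Its gradient is $p_{k+1}-p_k$, and $Bu_{k+1}$ is obtained from $z_{k+1}$ by adding $\lambda$ times this gradient. Its value at $Bu_{k+1}$ is therefore at least $\lambda|p_{k+1}-p_k|^2$. Since (2.1) says that $u_{k+1}$ minimizes $f-\ell_k\circ B$, we get

$$
e_{k+1}+\lambda|p_{k+1}-p_k|^2\le f(u_{k+1})-\ell_k(Bu_{k+1})\le f(v)-\ell_k(Bv)\qquad\forall v\in V. \tag{2.8}
$$

For $v=u_k$, the right-hand side is $e_k$. Hence $\inf J\le J(u_k)\le e_k\le e_1$, so $\{u_k\}$ is bounded, the nonincreasing sequence $\{e_k\}$ converges, and

$$
|Bu_{k+1}-z_{k+1}|^2=\lambda^2|p_{k+1}-p_k|^2\le\lambda(e_k-e_{k+1})\to0 .
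$$

Now let $u_\mu\to u$ weakly. By (2.6), $Bu_\mu$, and with it $z_\mu$, converges strongly to $Bu$. If $g$ is finite and continuous at $Bu$, then $|g-g(Bu)|\le1$ on a closed ball of center $Bu$ and radius $2r>0$. For large $\mu$ and all $|h|\le r$, (2.7) gives $(p_\mu,h)\le g(z_\mu+h)-g(z_\mu)\le2$, whence $|p_\mu|\le2/r$. So in every case $\{p_\mu\}$ is bounded, and we may suppose that $p_\mu\to p$ weakly.

As $\ell_\mu(Bv)=f(u_\mu)-e_\mu+(p_\mu,Bv-Bu_\mu)$, (2.8) implies

$$
f(v)\ge f(u_\mu)+(p_\mu,Bv-Bu_\mu)-(e_\mu-e_{\mu+1})\qquad\forall v\in V. \tag{2.9}
$$

Let $\mu\to\infty$ in (2.9) and (2.7). Each scalar product pairs a weakly convergent sequence with a strongly convergent one, and $f$ and $g$ are weakly lsc. Therefore

$$
f(v)\ge f(u)+(p,Bv-Bu),\qquad g(y)\ge g(Bu)+(p,y-Bu)
$$

for all $v\in V$ and $y\in H$. Since $f$ and $g$ are proper, this is (1.2). □

We add three remarks.

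First, (2.4) is redundant when $g$ is real-valued. In that case $J$ is weakly sequentially lsc by (2.6), so it attains a finite minimum by (2.5).

Second, $\lambda$ may be replaced at step $k$ by any $\lambda_k$ in a fixed interval $[0,\Lambda]$. Inequality (2.8) holds with $\lambda_k$ and gives $|Bu_{k+1}-z_{k+1}|^2\le\Lambda(e_k-e_{k+1})$. The rest of the proof is unchanged.

Third, when $\{p_\mu\}$ is bounded, the choice $v=u$ in (2.9) gives $\limsup f(u_\mu)\le f(u)$. Consequently,

$$
f(u_\mu)\to f(u). \tag{2.10}
$$

**3. A Problem Without Critical Points.** We now show that the conclusion can fail for a general $g$. Y.-S. Niu [7, Example 1 and Remark 1] observed this for the DC algorithm, using functions with infinite slope at the end of a half-line. In the following example $J$ is smooth and finite everywhere, so no convention about $\infty-\infty$ is involved.

Take $H=L^2(0,1)$ and $V=\{v\in H^1(0,1);\ v(0)=0\}$, normed by $|v|_V=|v'|$. Let $B$ be the compact embedding of $V$ in $H$, and set

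$$
f(v)=\frac14|v|_V^4+\frac12\int_0^1t\Big(v'(t)-\frac12\Big)^2dt,\qquad
g(y)=\begin{cases}\frac12|y|_V^2&\text{if } y\in V,\\[2pt] +\infty&\text{otherwise.}\end{cases}
$$

PROPOSITION 3.1. *These data satisfy all the hypotheses of* [4, Theorem 2.7], *but $J$ has no critical point.*

*Proof.* The function $f$ is convex and continuous, with $f(v)\ge\frac14|v|_V^4$. Hence $f-\xi$ attains its minimum for every $\xi\in V'$, and $\partial f$ is onto. The function $g$ is proper and convex. It is lsc because its sublevel sets are weakly compact in $V$, and so closed in $H$. Moreover,

$$
J(v)=\frac14\big(|v|_V^2-1\big)^2-\frac14+\frac12\int_0^1t\Big(v'-\frac12\Big)^2dt
$$

is coercive and bounded from below.

Both $f$ and $g\circ B$ are differentiable on $V$, and $B^*\partial g(Bu)\subset\partial(g\circ B)(u)$. A critical point $u$ would therefore satisfy $J'(u)=0$. The derivatives of elements of $V$ fill $L^2(0,1)$, so this equation reads

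$$
(\sigma+t)\,u'(t)=\frac t2\quad\text{a.e. in }(0,1),\qquad \sigma=|u|_V^2-1\ge-1. \tag{3.2}
$$

If $\sigma\ge0$, then $0\le u'\le\frac12$, which forces $\sigma\le-\frac34$, a contradiction. If $-1\le\sigma<0$, then $u'$ has a pole at $t=-\sigma\in(0,1]$ and is not square integrable. □

For these data and any $\lambda>0$, Algorithm 1 is well defined and $\{u_k\}$ is bounded. Theorem 2.3 then shows that $|p_k|\to\infty$.

**4. Application: A Semilinear Elliptic Inclusion.** Let $\Omega\subset\mathbf R^N$ be bounded and open, and let $\kappa$ be the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$. Let $G:\overline\Omega\times\mathbf R\to\mathbf R$ be continuous and convex in its second variable, with

$$
G(x,s)\le\frac a2s^2+b,\qquad 0\le a<\kappa .
$$

As in [4, Section 3], we look for $u\in H_0^1(\Omega)$ such that

$$
-\Delta u\in L^2(\Omega),\qquad-\Delta u(x)\in\partial G(x,u(x))\quad\text{a.e. in }\Omega. \tag{4.1}
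$$

Take $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$, let $B$ be the compact embedding, and set

$$
f(v)=\frac12\int_\Omega|\nabla v|^2dx,\qquad g(q)=\int_\Omega G(x,q)\,dx .
$$

Convexity gives $G(x,s)\ge2G(x,0)-G(x,-s)$. Hence $g$ is real-valued and bounded on bounded sets, and therefore continuous. In particular, $\partial g$ is nowhere empty, and Algorithm 1 is well defined for all $\lambda\ge0$.

COROLLARY 4.2. *For these data, any $\lambda\ge0$ and any $p_0\in L^2(\Omega)$, every subsequence of $\{u_k\}$ has a further subsequence that converges strongly in $H_0^1(\Omega)$ to a solution of* (4.1).

*Proof.* We have $J(v)\ge(1-a/\kappa)f(v)-b\,\mathrm{meas}(\Omega)$, so Theorem 2.3 applies. It yields a further subsequence converging weakly to some $u$ with $-\Delta u=p\in\partial g(u)$. By (2.10), the norms converge as well, so the convergence is strong.

Finally, test $p\in\partial g(u)$ with functions equal to a rational number $s$ on a measurable set and to $u$ elsewhere. For almost every $x$, this gives

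$$
G(x,s)\ge G(x,u(x))+p(x)(s-u(x))
$$

for all rational $s$, and hence for all real $s$. This is (4.1). □
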